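# Padding Lower Bounds for Context-free Recognition with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers can recognize every context-free language (CFL), but the construction of Jerad et al. (2026) appends $O(N^6)$ padding symbols to an input of length $N$. We study how far this exponent can fall. We show that satisfiability of a formula of size $n$ and treewidth $t$ reduces to membership, in one fixed CFL, of a string of length $n\,2^{t/2+O(\sqrt t)}$. Two conditional lower bounds follow. If dynamic programming on tree decompositions needs essentially $2^t$ space to run in single-exponential time, then the padding exponent is at least 2 for any polynomial amount of looping, and this is tight. If it needs essentially $4^t$ work to run in low parallel depth, then the exponent is at least 4 for polylogarithmic looping and the equality-based attention that Jerad et al. use. Under the second assumption, the cubic budget for unambiguous grammars therefore cannot be extended to all grammars with such attention. Both bounds also apply to ordinary parsers, where they concern space and parallel work.

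## 1 Introduction

Looping gives a transformer time, and padding gives it memory. Jerad et al. (2026) show that $O(\log N)$ loops and $O(N^6)$ padding symbols suffice for every CFL, and that $O(\log^2 N)$ loops and $O(N^3)$ symbols suffice for unambiguous ones. These exponents come from classical parallel parsers (Brent & Goldschlager, 1984; Chytil et al., 1991). They suggest that ambiguity is expensive, but upper bounds alone cannot confirm this.

Existing lower bounds say little here. The unconditional bound of Chen et al. (2024) concerns very shallow causal transformers, and its communication bottleneck disappears once the padding is as long as the input. Reductions from matrix multiplication and clique (Lee, 2002; Abboud et al., 2015) concern sequential time. They cannot give an exponent above the matrix multiplication exponent $\omega<2.38$, because parsing is possible in that time (Valiant, 1975). For padding they give at most $\omega/2$, since one attention layer can do quadratic work, and they give nothing if arbitrary polynomial looping is allowed.

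We instead study the *space* and the *parallel work* of recognition. A chart for a string of length $N$ has about $N^2$ cells. We show that one fixed grammar can use this chart as the table of a general dynamic program with $N^{2-o(1)}$ entries (Theorem 1). Any saving in padding then becomes a saving for all such programs. Table 1 lists the consequences.

| Looping | Attention | Padding exponent needed | Assumption | Exponent that suffices |
|---|---|---|---|---|
| Polynomial | Any | $2$ (Thm. 2) | Hyp. 1 | $2$ (Prop. 1) |
| Polylogarithmic | Any | $2$ (Thms. 2, 3) | Hyp. 1 or 2 | $6$ (Jerad et al.) |
| Polylogarithmic | Lookup | $4$ (Thm. 3) | Hyp. 2 | $6$ (Jerad et al.) |

*Table 1: Padding for general CFL recognition.*

The reductions are unconditional. The lower bounds rest on the two hypotheses of §2.3. For parsers that accept word lattices, we also derive the exponent 4 directly from reachability in explicitly given sparse graphs (Theorem 4). To our knowledge, these are the first conditional lower bounds for a fixed CFL that match the quadratic space of CKY, and the first on unrestricted parallel work that exceed the sequential time of parsing.

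The closest earlier work is that of Balasubramanian & Majumdar (2026). They split a $t$-bit state between the entry and the exit of a pushdown procedure, and implement conjunction with the construction of Behrend (1946). Our Lemma 2 is a version of their gadget. Their automaton is recursive and is part of the input, and their conclusion is a sequential time bound for the P-complete problem of pushdown reachability. We need a single string and a fixed language, and we bound different resources. Splitting a work tape between two automata also appears in de Oliveira Oliveira & Wehar (2020).

## 2 Preliminaries

Parallel algorithms run on a deterministic PRAM. Their **work** is their total number of operations.

### 2.1 A Language of Menus

A **stack word** is a string over $\{0,1,\bar0,\bar1\}$, and it acts on a binary stack. The symbols $0$ and $1$ push themselves. The symbols $\bar0$ and $\bar1$ pop the corresponding bit, and fail if it is not on top. A **menu** is a string $[u_1;\cdots u_m;]$ with $m\ge0$, whose **options** $u_i$ are stack words.

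**Definition 1.** $\mathsf{MENU}$ is the set of concatenations of menus from which one can select one option per menu so that the selected options, in order, take the empty stack to the empty stack.

A pushdown automaton can guess and execute the selection, so $\mathsf{MENU}$ is context-free. It is a variant of the hardest CFL of Greibach (1973).

### 2.2 Transformers

We use the looped, padded, averaging hard-attention transformers of Jerad et al. They have constant width, and each head may be causal or unmasked. We take logarithmic precision to mean $O(\log N)$-bit fixed-point numbers. Embeddings, position-wise maps, attention scores, and the numbers of loops and padding symbols are computable in time $\log^{O(1)}N$. For the lower bounds, the embedding may also depend on the position and on $N$.

**Definition 2.** In a **lookup head**, each position computes a query label, a key label and a value, each of $O(\log N)$ bits. A position receives the average value over the visible positions whose key label equals its query label, or zero if there are none. A **lookup transformer** has only lookup heads.

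This abstracts attention by equality of layer-norm hashes. In the general construction of Jerad et al., all input-dependent data move this way. The remaining heads compute functions of the position and of $N$, which our embeddings may supply.

### 2.3 Formulas of Small Width

A **width-$t$ formula** is a CNF formula together with a rooted binary tree such that:

- each node has a **bag** of at most $t$ variables;
- the nodes whose bags contain a given variable form a connected subtree;
- each clause is attached to a node whose bag contains its variables.

We write $n\ge t$ for the total size, and **width-SAT** for the satisfiability problem. Dynamic programming solves it in $2^tn^{O(1)}$ time and space.

**Hypothesis 1 (space).** There is no $\varepsilon>0$ for which width-SAT is solvable simultaneously in time $2^{O(t)}n^{O(1)}$ and space $(2-\varepsilon)^tn^{O(1)}$.

**Hypothesis 2 (work).** There is no $\varepsilon>0$ for which width-SAT is solvable in parallel time $(t+\log n)^{O(1)}$ with work $(4-\varepsilon)^tn^{O(1)}$.

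These formulations are ours, and each gives a precise constant to a known obstacle.

Hypothesis 1 sharpens the conjectured impossibility of single-exponential time with subexponential space (Allender et al., 2014; Pilipczuk & Wrochna, 2018). Its analogue for reachability in $v$-vertex digraphs says that polynomial time needs space $v^{1-o(1)}$. That analogue is a theorem in the restricted NNJAG model (Edmonds et al., 1999).

Hypothesis 2 is a form of the transitive closure bottleneck. We know of no reachability algorithm with polylogarithmic depth and worst-case work $v^{2-\varepsilon}$, even for sparse graphs and after recent progress (Ashvinkumar et al., 2026; Kogan & Parter, 2026). Hesse (2003) shows that reducing the diameter by adding shortcut edges cannot give one.

Neither hypothesis is known to imply the exponential time hypothesis, since $n$ may be exponential in $t$.

## 3 Compressing Formulas into Strings

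This section establishes the reduction behind all our bounds. Full proofs are in Appendix A.1.

**Theorem 1.** A width-$t$ formula of size $n$ can be converted into a string $w$ with
$$|w|\le n\,2^{t/2+O(\sqrt t)}$$
such that $w\in\mathsf{MENU}$ if and only if the formula is satisfiable. The conversion takes parallel time $(t+\log n)^{O(1)}$ and work $2^{t/2+O(\sqrt t)}n^{O(1)}$.

### 3.1 Registers and Local Moves

A menu of the allowed length can list the values of only half a bag. We therefore keep one half at the left end of a constituent and the other half at its right end. Set
$$g=\lceil\sqrt{t/2}\,\rceil,\qquad q=2^g,\qquad Q=gq^2,\qquad A=\{0,\dots,q-1\}^g .$$
A pair $(x,y)\in A\times A$ consists of $2g^2\ge t$ bits, which we call **slots**.

A **register** is an element of
$$X=\{0,\dots,2q-1\}^g\times\mathbb Z_Q .$$
Its coordinates are $g$ **digits** and one **counter**, and $|X|=2^{t/2+O(\sqrt t)}$. A **state** is a pair of registers. We fix a binary code $\langle\xi\rangle$ of the same length for all registers $\xi$, and write stacks with the top on the right.

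**Definition 3.** A sequence of menus $W$ **implements** $R\subseteq X\times X$ if the following holds for every stack $\gamma$ and register $\xi$. The stacks reachable from $\gamma\langle\xi\rangle$ by selections from $W$ are exactly the stacks $\gamma\langle\eta\rangle$ with $(\xi,\eta)\in R$.

We say $W$ **represents** $S\subseteq A\times A$ if it implements $\{((x,0),(y,0)):(x,y)\in S\}$.

A **local move** is a binary relation on states that inspects and changes only four fixed coordinates, or fewer. It may be partial or nondeterministic. We write $\mathrm{pre}_T(R)$ for the set of states from which the move $T$ can lead into $R$.

**Lemma 1.** For each local move $T$ there are menus $U$ and $V$, of length $2^{t/2+O(\sqrt t)}$, such that $UWV$ implements $\mathrm{pre}_T(R)$ whenever $W$ implements $R$.

*Proof intuition.* The menu $U$ updates the left register and leaves a description of the move on the stack. The menu $V$ later checks that description against the right register.

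### 3.2 Intersection

At a branching node, both subtrees must see the same assignment. Two adjacent constituents share only one endpoint, however, and an endpoint holds only half of an assignment.

**Lemma 2.** If $W_1$ and $W_2$ represent $S_1$ and $S_2$, then $S_1\cap S_2$ is represented by a string made of one copy of each and the menus of $O(g)$ local moves.

*Proof intuition.* The outer endpoints hold $x$ and $y$, and the shared endpoint should hold $x+y$. Each child can then recover its missing half by subtraction. If the shared endpoint holds $x+y+d$ instead, the children see $(x,y+d)$ and $(x+d,y)$. We require the squared distance between the two halves to be the same in the parent and in both children. A line meets a sphere in at most two points, so $d=0$.

Theorem 1 follows by building a representation of the dynamic programming table at each node of the tree. Local moves change the bag and test clauses, and Lemma 2 joins the subtrees.

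## 4 Lower Bounds on Padding

Full proofs are in Appendices A.2 and A.3. We take $k\ge1$ throughout, since a bound of $O(N^k)$ also covers smaller amounts of padding.

### 4.1 Polynomial Looping

**Theorem 2.** Suppose a transformer with $N^{O(1)}$ loops and $O(N^k)$ padding recognizes $\mathsf{MENU}$. Then width-SAT is solvable in time $2^{O(t)}n^{O(1)}$ and space $2^{kt/2+O(\sqrt t)}n^{O(1)}$. In particular, Hypothesis 1 implies $k\ge2$.

The same holds for any polynomial-time recognizer with space $N^k\log^{O(1)}N$.

An exponent below 2 would also affect arbitrary space-bounded computation. For a nondeterministic machine with $m$ bits of work tape, the algorithm of Barnes et al. (1998) gives a deterministic simulation in time $2^{O(m)}$ and space $2^{m-\Theta(\sqrt m)}$.

**Corollary 1.** If the premise of Theorem 2 holds with $k<2$, then there is a constant $\delta>0$ with the following property. Every nondeterministic machine that uses $m$ cells of one binary work tape on inputs of length $m$ can be simulated deterministically in time $2^{O(m)}$ and space $O(2^{(1-\delta)m})$.

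The exponent 2 is attained by a parallel schedule for CKY, in the spirit of Kosaraju (1975).

**Proposition 1.** Every CFL is recognized by a transformer with masked and unmasked heads, $O(N)$ loops and $O(N^2)$ padding.

### 4.2 Polylogarithmic Looping

**Theorem 3.** Suppose a transformer with $\log^{O(1)}N$ loops and $O(N^k)$ padding recognizes $\mathsf{MENU}$. Then width-SAT is solvable in parallel time $(t+\log n)^{O(1)}$ with work

- $2^{kt+O(\sqrt t)}n^{O(1)}$ in general, and
- $2^{kt/2+O(\sqrt t)}n^{O(1)}$ if the transformer is a lookup transformer.

In particular, Hypothesis 2 implies $k\ge2$ in general and $k\ge4$ for lookup transformers. It also implies that no PRAM recognizes $\mathsf{MENU}$ in polylogarithmic time with work $O(N^{4-\varepsilon})$, for any $\varepsilon>0$.

Unambiguous CFLs can be recognized in polylogarithmic time with $O(N^3)$ processors (Chytil et al., 1991). Hypothesis 2 therefore separates general from unambiguous recognition by a factor of $N^{1-o(1)}$.

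### 4.3 Word Lattices

A string of length $N$ is too short to describe an arbitrary graph on $N^2$ vertices. This is why our hypotheses concern formulas, which describe their state spaces succinctly. The restriction disappears for lattices.

A **lattice** is an acyclic finite automaton with $N$ states, given by its transition matrix. **Lattice recognition** for a language asks whether the automaton accepts some member of that language. Let $\mathsf D$ be the language of strings over $\{0,1,\bar0,\bar1,\#\}$ that take the empty stack to itself, where $\#$ does nothing.

**Theorem 4.** In both statements, all algorithms run in polylogarithmic parallel time.

1. Suppose lattice recognition for $\mathsf D$ takes work $O(N^\kappa)$, with $\kappa\ge2$. Then reachability within $\ell\le v$ steps, in $v$-vertex digraphs of constant degree, takes work $\ell^\kappa v^{\kappa/2+o(1)}$.
2. Suppose single-source reachability in digraphs with $v$ vertices and $O(v^{3/2})$ edges takes work $O(v^\rho)$, with $\rho\ge3/2$. Then lattice recognition for every CFL takes work $N^{2\rho}\log^{O(1)}N$.

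Thus $\kappa<4$ would give strongly subquadratic work for paths of some polynomial length $v^\gamma$, in all digraphs of constant degree.

## 5 Discussion

**The remaining gap.** Under Hypothesis 1, the exponent for polynomial looping is exactly 2. We do not determine it for polylogarithmic looping. Repeated squaring and Theorem 4 give parallel parsers with work $N^{2\omega+o(1)}$, so an argument through parallel work cannot exceed 4 without implying $\omega>2$. For unrestricted attention we obtain only 2. Whether the quadratic work of an attention layer can be exploited for general parsing remains open.

**The need for assumptions.** An unconditional space bound of the kind in Theorem 2 would place a CFL outside logarithmic space, and so separate $\mathrm L$ from $\mathrm P$. If either hypothesis fails, the reductions still transfer whatever exponent is correct for width-SAT.

**Chain of thought.** The proof of Theorem 2 counts positions and does not depend on how they arise. Under Hypothesis 1, it therefore also rules out recognizing $\mathsf{MENU}$ with $O(N^{2-\varepsilon})$ deterministically generated tokens.

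## 6 Conclusion

A fixed context-free language can use its chart to carry out a general dynamic program of almost the same size. Subquadratic padding would therefore improve the space of such programs, even with arbitrary polynomial looping. Padding exponent below 4, with shallow looping and lookup attention, would break the transitive closure bottleneck for them. This gives formal evidence that ambiguity increases the padding a transformer needs.

## A Proofs

### A.1 Compressing Formulas into Strings

For a bit string $z$, let $\mathrm{push}(z)=z$, and let $\mathrm{pop}(z)$ be $z$ reversed with every bit barred. The word $\mathrm{pop}(z)$ succeeds exactly when $z$ is on top of the stack.

By Definition 3, if $W_1$ and $W_2$ implement $R_1$ and $R_2$, then $W_1W_2$ implements the composition
$$R_1R_2=\{(\xi,\eta):\exists\zeta\ (\xi,\zeta)\in R_1,\ (\zeta,\eta)\in R_2\}.$$

**Proof of Lemma 1.** The move is given by a set of permitted pairs $a=(\alpha,\beta)$, where $\alpha$ lists the old values of its coordinates and $\beta$ lists the new ones. Each coordinate has at most $Q$ values, so there are at most $Q^8$ pairs. Give them binary codes $\langle a\rangle$ of equal length.

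Fix a permitted $a$. For each left register $\xi$ that agrees with $\alpha$, let $\xi'$ be $\xi$ overwritten according to $\beta$, and put into $U$ the option
$$\mathrm{pop}\langle\xi\rangle\ \mathrm{push}\langle a\rangle\ \mathrm{push}\langle\xi'\rangle .$$
For each right register $\eta$ that agrees with $\alpha$, define $\eta'$ in the same way, and put into $V$ the option
$$\mathrm{pop}\langle\eta'\rangle\ \mathrm{pop}\langle a\rangle\ \mathrm{push}\langle\eta\rangle .$$
Since the codes have fixed lengths, the successful runs from $\gamma\langle\xi\rangle$ are exactly those of the form
$$\gamma\langle\xi\rangle\xrightarrow{U}\gamma\langle a\rangle\langle\xi'\rangle\xrightarrow{W}\gamma\langle a\rangle\langle\eta'\rangle\xrightarrow{V}\gamma\langle\eta\rangle,$$
where $a$ takes $(\xi,\eta)$ to $(\xi',\eta')$ and $(\xi',\eta')\in R$. Hence $UWV$ implements $\mathrm{pre}_T(R)$.

Each menu has at most $|X|Q^8$ options of length $O(t)$, and $Q=2^{O(\sqrt t)}$. ∎

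Applying Lemma 1 repeatedly, from the last move to the first, gives the preimage under any sequence of local moves.

**Proof of Lemma 2.** Let $\chi(x,y)=\|x-y\|_2^2$. On $A\times A$ we have $0\le\chi<Q$. Adding $\chi(x,y)$ to both counters takes $g$ local moves, of which the $r$-th adds $(x_r-y_r)^2$. Subtracting it takes $g$ moves as well. So does replacing $y$ by $y-x$, or $x$ by $x-y$, where a move fails if a digit would become negative.

Apply Lemma 1 to $W_1$ for the sequence "replace $y$ by $y-x$, then subtract $\chi$ from both counters". The result implements
$$R_1=\{((x,e),(z,e)):(x,z-x)\in S_1,\ e=\chi(x,z-x)\}.$$
Do the same for $W_2$, replacing $x$ by $x-y$ instead. The result implements
$$R_2=\{((z,e),(y,e)):(z-y,y)\in S_2,\ e=\chi(z-y,y)\}.$$
Concatenate the two strings. Then apply Lemma 1 for the sequence "check that both counters are zero, then add $\chi$ to both".

The resulting relation contains only states of the form $((x,0),(y,0))$. It contains such a state exactly when some $z\in\{0,\dots,2q-1\}^g$ satisfies
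$$(x,z-x)\in S_1,\qquad (z-y,y)\in S_2,\qquad \chi(x,y)\equiv\chi(x,z-x)\equiv\chi(z-y,y)\pmod Q .$$

If $(x,y)\in S_1\cap S_2$, then $z=x+y$ satisfies these conditions.

Conversely, suppose some $z$ satisfies them. Then $x$, $y$, $z-x$ and $z-y$ all lie in $A$, so the congruences are equalities of integers. With $u=x-y$ and $d=z-x-y$, they read
$$\|u\|^2=\|u-d\|^2=\|u+d\|^2 .$$
The last two quantities sum to $2\|u\|^2+2\|d\|^2$, so $d=0$. Therefore $(x,y)\in S_1\cap S_2$. ∎

**Proof of Theorem 1.** At a node $b$, assign the variables of its bag, in sorted order, to the first slots. Let $S_b\subseteq A\times A$ contain the pairs whose assignment to the bag extends to one satisfying every clause attached in the subtree of $b$. We build a string representing $S_b$ by induction.

*Changing bags.* Let $c$ be a child of $b$. Consider a sequence of moves that swaps slots until each shared variable has moved from its slot at $b$ to its slot at $c$, and then guesses a new value for every other slot. This takes $O(t)$ local moves. Each move requires the digits it touches to be less than $q$.

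Applying Lemma 1 to the string for $S_c$ gives a string representing a set $S'_c$. This set contains the pairs whose values on the shared variables extend to satisfy the clauses in the subtree of $c$.

*Combining children.* If $b$ has two children, intersect their sets $S'_c$ by Lemma 2. If it has one child, keep that set. If it has none, use $A\times A$. This set is represented by a menu with options $\mathrm{pop}\langle(x,0)\rangle$ for $x\in A$, followed by a menu with options $\mathrm{push}\langle(y,0)\rangle$ for $y\in A$.

*Testing clauses.* For each clause attached to $b$, apply Lemma 1 for the following sequence:

1. Check that the left counter is 0.
2. For each literal in turn, set the counter to 1 if the literal is true.
3. Check that the counter is 1, and reset it to 0.

This removes exactly the pairs that falsify the clause.

By the connectivity condition, a variable that occurs both inside and outside the subtree of a child $c$ lies in the bags of both $b$ and $c$. The extensions for the children can therefore be combined, and the set obtained is $S_b$.

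*The final string.* Before the string for the root, place a menu that pushes any $\langle(x,0)\rangle$ with $x\in A$. After it, place a menu that pops any $\langle(y,0)\rangle$ with $y\in A$. The result lies in $\mathsf{MENU}$ exactly when the set at the root is nonempty, that is, when the formula is satisfiable.

*Resource accounting.* The string of each child is used once. There are thus $O(nt)$ menus, each of length $2^{t/2+O(\sqrt t)}$, and the factor $t$ is absorbed in the exponent.

The moves at a node depend only on its clauses, its bag and the bags of its children. An Euler tour of the tree orders the menus. All candidate options can be generated and tested independently in time $t^{O(1)}$, and prefix sums pack them into one string. This gives the stated time and work. ∎

### A.2 Polynomial Looping

**Proof of Theorem 2.** The transformer has $P=O(N^k)$ positions. To simulate a layer, keep its input and its output, which take $O(P\log N)$ bits. For each position and head, scan the visible keys once to find the maximum score, and once more to sum and count the maximizing values. Then apply the position-wise maps. Space is reused between layers.

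Hence $\mathsf{MENU}$ is recognized in polynomial time and space $N^k\log^{O(1)}N$. Construct and store the string of Theorem 1, which fits in the claimed space because $k\ge1$. Running the recognizer on it, with $N\le n\,2^{t/2+O(\sqrt t)}$, gives the claimed bounds. If $k<2$, the space is at most $(2-\varepsilon)^tn^{O(1)}$ for some $\varepsilon>0$. ∎

**Proof of Corollary 1.** Fix the machine and its input. There are $v=2^mm^{O(1)}$ configurations. Let $\ell=2^{\lceil\gamma m\rceil}$, where $\gamma>0$ is chosen below.

*Short paths.* For $j\le\ell$, we express "$C$ reaches $C'$ in at most $j$ steps" as a formula. Each time step has $m$ tape variables and $O(\log m)$ control variables. The latter describe the state, the head positions and the chosen transition, which may be idle.

The bag for time $\tau$ and cell $i$ contains the control variables for times $\tau$ and $\tau+1$, cells $1,\dots,i$ at time $\tau+1$, and cells $i,\dots,m$ at time $\tau$. These bags form a path. Each consistency condition involves control variables and at most one old and one new cell, so it needs $m^{O(1)}$ clauses. Unit clauses fix $C$ and $C'$.

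The formula has width $m+O(\log m)$ and size $\ell\,m^{O(1)}$. By Theorem 2, it can be decided in time $2^{O(m)}$ and space $2^{km/2+o(m)}\ell^{\,c}$, where $c$ does not depend on the machine.

*Long paths.* We use the sparse breadth-first search of Barnes et al. (1998). For some residue $r<\ell$, at most $v/\ell$ configurations have distance congruent to $r$ modulo $\ell$ from the start. Try each $r$, and abandon it if more than $v/\ell+1$ configurations get stored.

First store the start and the configurations at distance exactly $r$. Suppose the levels $r,r+\ell,\dots,r+i\ell$ have been stored. A configuration at distance less than $r+(i+1)\ell$ is fewer than $\ell$ steps from a stored configuration on its shortest path. One at distance greater than $r+(i+1)\ell$ is more than $\ell$ steps from every stored configuration. So the next level consists exactly of the configurations at distance $\ell$ from the stored set, and $2^{O(m)}$ short-path tests find it.

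Stop when a level is empty. Accept if an accepting configuration is within $\ell$ steps of the stored set.

Choose $\gamma$ so that $k/2+c\gamma<1-\gamma$. The total space is then $2^{(1-\gamma)m+o(m)}$, and $\delta=\gamma/2$ works. ∎

**Proof of Proposition 1.** We use the following constant-depth operations on layer-norm hashes (Merrill & Sabharwal, 2024; Jerad et al., 2026):

- decoding a padding position into a pair of indices;
- incrementing, decrementing and testing equality of stored indices;
- reading from the position labeled by a stored tuple of indices;
- evaluating finite functions and overwriting slots of the residual stream.

Take a grammar in Chomsky normal form, and treat the empty input separately. Allocate one padding symbol to each pair $(i,j)\in\{0,\dots,N\}^2$. It stores a set $C_{ij}$ of nonterminals. Initially $C_{j-1,j}=\{Y:Y\to w_j\}$, and all other sets are empty.

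In loop $\tau$, the symbol examines the two split points $\min(i+\tau,N)$ and $\max(j-\tau,0)$, which it maintains as pointers. For each such point $s$, it reads $C_{is}$ and $C_{sj}$. It adds $Y$ whenever $Y\to ZZ'$ is a rule with $Z\in C_{is}$ and $Z'\in C_{sj}$.

By induction, the sets with $i\ge j$ stay empty, and every stored nonterminal derives its span. We claim that after loop $\tau$, all spans of length at most $\tau+1$ are complete. This holds for $\tau=0$. Now consider any split of such a span, and let $a\le\tau$ be the length of its longer part. This split is examined in loop $a$, and by induction both parts are complete by then. This proves the claim.

After $N$ loops, the classifier checks whether $C_{0N}$ contains the start symbol. ∎

### A.3 Polylogarithmic Looping and Lattices

**Proof of Theorem 3.** Let $P=O(N^k)$ be the number of positions. Position-wise operations take polylogarithmic time and $P\log^{O(1)}N$ work.

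For a general head, compute all $P^2$ scores, and use balanced trees for the maxima and sums. This takes polylogarithmic time and $P^2\log^{O(1)}N$ work.

For a lookup head, create one query record and one key record per position. Sort the records by label and then by position, placing a query before the key of the same position. A strictly causal query needs the sum and the number of the values that precede it within its label. An unmasked query needs the totals for its label. Segmented prefix sums give both. Sorting and prefix sums take polylogarithmic time and $P\log^{O(1)}N$ work.

There are polylogarithmically many layers. So $\mathsf{MENU}$ has a polylogarithmic-time PRAM recognizer with work $N^{2k}\log^{O(1)}N$ in general, and $N^k\log^{O(1)}N$ in the lookup case.

By Theorem 1, any such recognizer with work $N^\kappa\log^{O(1)}N$ and $\kappa\ge1$ solves width-SAT in time $(t+\log n)^{O(1)}$ with work $2^{\kappa t/2+O(\sqrt t)}n^{O(1)}$. For $\kappa<4$, this contradicts Hypothesis 2. ∎

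**Proof of Theorem 4.** *Part 1.* A menu becomes a lattice with one path per option. Definition 3 and Lemmas 1 and 2 then hold for lattices, with paths in place of selections.

A lattice can also represent an arbitrary **table** $F\subseteq A\times A$ with only $O(t|A|)$ states. From the initial state, add a path spelling $\mathrm{pop}\langle(x,0)\rangle$ for each $x$. Into the final state, add a path spelling $\mathrm{push}\langle(y,0)\rangle$ for each $y$. Join the end of the former to the start of the latter by a $\#$-edge when $(x,y)\in F$.

Now add a self-loop to each vertex of the input graph. Color each edge by its rank among the edges leaving its tail, together with its rank among the edges entering its head. There are $O(1)$ colors, and each color class is a partial injection.

Encode (vertex, color) pairs by $s=\log_2v+O(1)$ bits. Following the edge of the given color, while keeping the color, is a partial injection on $\{0,1\}^s$. Extend it to a permutation $\pi$ by matching the unused arguments with the unused values in sorted order.

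Every permutation of $\{0,1\}^s$ is a product of $2s-1$ stages, each of which flips one fixed bit when a function $f$ of the other bits equals 1. The tables of these functions are computable in time $s^{O(1)}$ and work $2^ss^{O(1)}$. This is parallel routing in the Beneš network (Lev et al., 1981).

Set $t=s+1$, and call the extra slot $b$. Let $S$ be a represented set that does not depend on $b$. We represent its preimage under one stage in three steps:

1. Take the preimage under the local move "flip the chosen bit if $b=1$".
2. Intersect with the table $\{b=f\}$.
3. Take the preimage under the local move "guess $b$".

The result again does not depend on $b$. Repeating this for all stages represents $\pi^{-1}(S)$, using one copy of the lattice for $S$.

Let $S_j$ contain the pairs whose vertex field reaches the target within $j$ steps. The set $S_0$ is a table. To obtain $S_{j+1}$, intersect $\pi^{-1}(S_j)$ with the table of existing edges, and take the preimage under guessing the color. Finally, intersect $S_\ell$ with the table of pairs whose vertex is the source, and add the two outer menus from the proof of Theorem 1.

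The resulting lattice accepts a member of $\mathsf D$ exactly when the target is reachable within $\ell$ steps. It has $N=\ell\,2^{t/2+O(\sqrt t)}=\ell\,v^{1/2+o(1)}$ states. Its matrix can be written in polylogarithmic time with work $N^2v^{o(1)}$. Since $\kappa\ge2$, the total work is $\ell^\kappa v^{\kappa/2+o(1)}$.

*Part 2.* We use the marking loop of Chytil et al. (1991), whose number of rounds does not depend on unambiguity. Take a grammar in Chomsky normal form, and treat the empty string separately. An item is a nonterminal together with two lattice states. Initially, mark the items derived by a single transition.

In each round, draw an edge from one item to another whenever a binary rule derives the second from the first and an already marked sibling. Then mark everything reachable from a marked item. With an added source vertex, this is one reachability query on $O(N^2)$ vertices and $O(N^3)$ edges. Only derivable items get marked.

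We claim that after round $r$, every item having a parse tree with fewer than $2^{r+1}$ leaves is marked. This is clear for $r=0$. For $r>0$, descend from the root of the tree, always into a child with at least as many leaves as its sibling. Each sibling has fewer than $2^r$ leaves, so it was marked before round $r$. The reversed descent is therefore a path from a marked leaf to the root, which proves the claim.

The lattice is acyclic, so every parse tree has fewer than $N$ leaves. Hence $O(\log N)$ rounds suffice, and the total work is $N^{2\rho}\log^{O(1)}N$. ∎
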